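# RSS-Based Localization in Convex Planar Regions: Global Convergence of Projected Gauss–Newton under the Equilibrium Sensor Deployment

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood localization from received signal strength is a non-convex problem, and guarantees for the Gauss–Newton iteration normally require a consistent initial estimate. We ask whether the sensors can be placed so that no such estimate is needed, and show that they can around every bounded convex planar region. We assume a known path-loss exponent and i.i.d. Gaussian shadowing, and distribute the sensors along the boundary like charge on a conductor.

In the limit of many sensors, one full Gauss–Newton step strictly reduces the distance to the source, for every source and every other starting point in the region. This holds although the objective need not be convex. For sufficiently many noisy sensors, consider a compact convex search set inside the region, with the source in its interior. With probability exponentially close to one, the likelihood has a single stationary point in that set, and the projected iteration converges to it from every start.

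This equilibrium deployment is the only limiting distribution on the boundary for which an unknown transmit power costs no information anywhere in the region. Its Fisher information is isotropic throughout the region. Its worst-case Cramér–Rao bound is within a factor of 8 of that of any deployment outside the region. In three dimensions, no deployment makes the information isotropic, or the unknown power costless, on an open sensor-free set.

**Keywords:** Received signal strength, Source localization, Sensor deployment, Gauss–Newton iteration, Global convergence, Equilibrium measure

## 1. Introduction

Locating a transmitter from the readings of spatially separated sensors is a basic task in wireless networks, spectrum monitoring and site surveillance. Received signal strength (RSS) is an inexpensive reading to use, since it needs neither synchronized clocks nor antenna arrays. In many applications the transmitter is known to lie in a given region and the sensors are installed around it. This paper concerns that situation.

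Under log-normal shadowing, the maximum likelihood (ML) estimator solves a non-convex least squares problem. There are two common ways of dealing with this. Relaxation-based methods replace the problem by a tractable one, such as a semidefinite program [3] or an eigenvalue problem [4]. Iteration-based methods keep the likelihood but need a good starting point. Hu et al. [1], following an approach developed for range measurements [2], obtain one by exponentiating the readings and solving a linear regression. They prove that a single Gauss–Newton (GN) step from this point is asymptotically efficient. Their conditions are stated in terms of the limiting distribution $\mu$ of the sensors. The transmit power must be known. If the noise variance is unknown, the sensors must also not lie on a circle.

Less is known about when a starting point is unnecessary. Fidan et al. [5] give geometric conditions for the convergence of gradient descent on a squared-range cost, together with examples of spurious minima. The closest results we know are those of Baidoo-Williams et al. [6, 7]. They study a Poisson likelihood with noise-free data and exactly $m+1$ sensors in $\mathbb R^m$, with the source inside their convex hull, and exclude false stationary points in the hull. The argument uses the uniqueness of barycentric coordinates, which is lost with more sensors. For network localization, benign landscapes have been obtained by raising the dimension of the search space [8].

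Work on sensor placement has a different aim, namely a small Cramér–Rao lower bound (CRLB). For one nominal source position and given sensor distances, a placement is optimal if it makes the Fisher information isotropic [9, 10]. Other settings are treated by numerical optimization [11, 12].

The formulation of [1] suggests a question that joins these two subjects. *Can $\mu$ be chosen so that the GN iteration needs neither an initial estimate nor the transmit power, wherever the source lies in the region?* For every bounded convex planar region we answer it affirmatively, with two main contributions.

(i) We classify the limiting distributions on the boundary whose information is isotropic at all points of the region. Exactly one boundary distribution makes an unknown power costless throughout the region. It is the electrostatic equilibrium measure, and it is isotropic (Theorem 1). Its worst-case CRLB is within a factor of 8 of the best attainable from outside the region (Theorem 2).

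(ii) We prove that isotropy throughout the region forces every full step of the limiting GN iteration to move closer to the source (Theorem 3). We then transfer this to sufficiently large finite networks with noise, on compact convex search sets (Theorem 4).

The vanishing of the field inside a charged conductor is classical [13], and it underlies (i). The main new ingredient is the identity in Lemma 1. It writes the error after a GN step as an average of rotated copies of the error before the step. The guarantee of [1] concerns one step from a $\sqrt n$-consistent start, for general deployments. Ours holds from every start in the search set, for a deployment that we prescribe.

Section 2 formulates the problem. Section 3 characterizes the deployments, and Section 4 treats the GN iteration. Section 5 derives an initial estimator that is linear in the readings. Section 6 states the algorithm, Section 7 gives closed-form examples, and Section 8 concludes. Proofs are in Appendix A and standard auxiliary results are in Appendix B.

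**Notation.** We identify $\mathbb R^2$ with $\mathbb C$. A bar denotes complex conjugation, $|\cdot|$ the Euclidean norm, and $\langle\cdot,\cdot\rangle$ the real inner product. Expressions such as $uu^T$ refer to real vectors. The symbol $O_p$ has its usual meaning.

## 2. Problem formulation for RSS-based localization

Sensor $i$, located at the known point $p_i$, receives the power $P_i$ given by
$$10\log_{10}P_i=10\log_{10}P_0-10\alpha\log_{10}|p_i-p^0|+\varepsilon_i,\qquad i=1,\dots,n,$$
where $p^0$ is the source.

**Assumption 1.** The exponent $\alpha>0$ is known. The $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$. The constants $\sigma>0$ and $P_0$ may be known or unknown.

With $y_i=-\alpha^{-1}\ln P_i$ and $f_i(p)=\ln|p_i-p|$, the model becomes
$$y_i=c+f_i(p^0)+\omega_i,\qquad \omega_i\sim\mathcal N(0,s^2),\qquad s=\frac{\sigma\ln 10}{10\alpha},\tag{1}$$
where $c=-\alpha^{-1}\ln P_0$. When $P_0$ is known we subtract $c$ and take $c=0$.

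**Assumption 2.** The region $\Omega\subset\mathbb R^2$ is nonempty, bounded, open and convex, with boundary $\Gamma$. The search set $\mathcal P^0\subset\Omega$ is compact and convex, and $p^0$ lies in its interior.

A *sensor law* is a probability measure with compact support in $\mathbb R^2\setminus\Omega$. A *perimeter law* is a sensor law supported on $\Gamma$. For a sensor law $\mu$ and $p\in\Omega$, put
$$u(x,p)=\frac{p-x}{|p-x|^2},\qquad g(p)=\int u\,d\mu(x),\qquad M(p)=\int uu^T\,d\mu(x),$$
$$S(p)=M(p)-g(p)g(p)^T,\qquad \kappa(p)=\operatorname{tr}M(p)=\int\frac{d\mu(x)}{|x-p|^2}.$$
The Fisher information per sensor is $M/s^2$ when $P_0$ is known. When $P_0$ is unknown, eliminating $c$ leaves $S/s^2$.

**Definition 1.** A sensor law is *isotropic* on a set if $M(p)$ is a multiple of the identity at every point of the set. It is *calibration-free* on the set if $S(p)=M(p)$, or equivalently $g(p)=0$, at every such point.

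## 3. Isotropic and calibration-free sensor deployments

### 3.1 Characterization

Let
$$\Psi(w)=\gamma w+\gamma_0+O(1/w),\qquad\gamma>0,$$
be the conformal map from $\{|w|>1\}$ onto the exterior of $\Omega$. It extends continuously to a homeomorphism of the unit circle onto $\Gamma$. The *equilibrium law* $\mu_\Omega$ is the distribution of $\Psi(e^{i\theta})$ for uniformly distributed $\theta$. We describe other perimeter laws by their densities with respect to $d\theta/2\pi$.

**Theorem 1.** Let $\mu$ be a perimeter law and let $O\subset\Omega$ be nonempty and open.

(i) $\mu$ is calibration-free on $O$ if and only if $\mu=\mu_\Omega$.

(ii) $\mu$ is isotropic on $O$ if and only if it has density $1+\operatorname{Re}(\lambda e^{i\theta})$ for some $|\lambda|\le1$.

(iii) $S$ is a multiple of the identity throughout $O$ if and only if $\mu$ is a point mass or has density $(1-|\lambda|^2)/|1-\lambda e^{i\theta}|^2$ for some $|\lambda|<1$.

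In each case the property then holds on all of $\Omega$. In particular, $S=M=\frac12\kappa I$ on $\Omega$ for the equilibrium law.

**Remark 1.** Part (i) is the classical characterization of the equilibrium measure, read statistically. The cross-information between position and power is the electric field of the sensors, regarded as charges.

### 3.2 Accuracy

A uniform ring around $\Omega$ is also isotropic and calibration-free on $\Omega$, but it can be far less accurate (Section 7.2). The equilibrium law loses at most an absolute constant. For a sensor law $\nu$, let $\mathcal B_\nu(p)=\operatorname{tr}M(p)^{-1}$, with value $\infty$ if $M(p)$ is singular. The CRLB with known power is $s^2\mathcal B_\nu(p)/n$.

**Theorem 2.** (i) If $\Omega$ is the centered ellipse with semi-axes $a\ge b$ along the coordinate axes, then
$$\mathcal B_{\mu_\Omega}(\xi+i\upsilon)=4ab\Big(1-\frac{\xi^2}{a^2}-\frac{\upsilon^2}{b^2}\Big).$$

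(ii) For every bounded convex $\Omega$ and every sensor law $\nu$,
$$\sup_\Omega\mathcal B_{\mu_\Omega}\le\frac{16}{\pi}\operatorname{area}(\Omega),\qquad \sup_\Omega\mathcal B_{\mu_\Omega}\le8\sup_\Omega\mathcal B_\nu .$$
The factor 8 can be replaced by 2 for ellipses and by 1 for discs.

The competing law $\nu$ is allowed to use the transmit power. The equilibrium law attains its bound without it.

### 3.3 Three dimensions

The definitions of $g$, $M$ and $\kappa$ make sense in $\mathbb R^3$, but Theorem 1 has no counterpart there.

**Proposition 1.** A compactly supported probability measure on $\mathbb R^3$ is neither isotropic nor calibration-free on any nonempty open set disjoint from its support.

## 4. Maximum likelihood estimator and Gauss–Newton iteration

### 4.1 The limiting iteration

For a sensor law $\mu$ with $M$ nonsingular, the limiting objective and the limiting GN map are
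$$h(p)=\int\ln^2\frac{|x-p|}{|x-p^0|}\,d\mu(x),\qquad T(p)=p+M(p)^{-1}\int u(x,p)\ln\frac{|x-p^0|}{|x-p|}\,d\mu(x).$$
If $\mu$ is calibration-free, eliminating an unknown $c$ gives the same GN map. We analyze $T$ through the kernel
$$K(z,p)=\int\frac{d\mu(x)}{(x-z)\,\overline{(x-p)}},\qquad K(p,p)=\kappa(p).$$

**Lemma 1.** Let $\mu$ be a sensor law that is isotropic on $\Omega$. Let $z\ne p$ be points of $\Omega$, both at distance at least $\delta>0$ from $\Gamma$. Then
$$K(z,p)-\kappa(p)=-\frac{z-p}{\overline{z-p}}\int\frac{\overline{x-z}}{x-z}\,\frac{d\mu(x)}{|x-p|^2}.\tag{2}$$
Moreover, with $t=|z-p|/\delta$,
$$|K(z,p)-\kappa(p)|\le\kappa(p)\min\{t,\ 1-(1+t)^{-4}\}.\tag{3}$$

The right side of (2) integrates numbers of modulus one against a measure of total mass $\kappa(p)$. This is the source of the following global estimate. Put
$$\eta(t)=\min\{t/2,\ 1-(1+t)^{-4}\}<1.$$

**Theorem 3.** Let $\mu$ be a sensor law that is isotropic on the convex region $\Omega$, for example $\mu_\Omega$. Let $p,p^0\in\Omega$ both be at distance at least $\delta>0$ from $\Gamma$, and put $r=|p-p^0|$. Then
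$$|T(p)-p^0|\le\eta(r/\delta)\,r,\tag{4}$$
$$\langle\nabla h(p),\,p-p^0\rangle\ge\kappa(p)\big(1-\eta(r/\delta)\big)r^2.\tag{5}$$
Hence $h$ increases strictly along every segment in $\Omega$ that starts at $p^0$, and $p^0$ is its only critical point in $\Omega$.

The step in (4) has full length, with no damping or line search. The two terms in $\eta$ give local quadratic and global linear convergence. The objective also has a geometric description.

**Proposition 2.** Let $\vartheta(x;p,p^0)\in[0,\pi)$ be the angle that the segment $[p,p^0]$ subtends at $x$. A sensor law is isotropic on $\Omega$ if and only if
$$h(p)=\int\vartheta(x;p,p^0)^2\,d\mu(x)\qquad\text{for all }p,p^0\in\Omega .$$

Thus, under an isotropic law, the limiting RSS objective equals the least squares objective for bearing measurements. It was known that the two sensor types have the same optimal placements for a single source position [10]. Proposition 2 extends this local correspondence to the whole objective.

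### 4.2 Finitely many noisy sensors

**Assumption 3.** The sensors, which may depend on $n$, are deterministic and lie in a fixed compact set $\mathcal P$ disjoint from $\Omega$. Their empirical distributions $\mu_n$ converge weakly to a law $\mu$ that is isotropic on $\Omega$. If $P_0$ is unknown, $\mu$ is also calibration-free on $\Omega$.

Any deployment on $\Gamma$ with $\mu_n\to\mu_\Omega$ satisfies this assumption.

For an array $(v_i)$, write $\tilde v_i=v_i$ if $P_0$ is known, and $\tilde v_i=v_i-\frac1n\sum_jv_j$ if it is not. The ML estimator $\widehat p_n^{\rm ML}$ minimizes
$$L_n(p)=\frac1n\sum_{i=1}^n\big(\tilde y_i-\tilde f_i(p)\big)^2$$
over $\mathcal P^0$. A point $p\in\mathcal P^0$ is *stationary* if $\langle\nabla L_n(p),p'-p\rangle\ge0$ for all $p'\in\mathcal P^0$. This includes all constrained local minimizers. With $u_i(p)=u(p_i,p)$, set
$$A_n=\frac1n\sum_i\tilde u_i\tilde u_i^T,\qquad \phi_n=\frac1n\sum_i\tilde u_i\,(y_i-f_i),\qquad T_n(p)=p+A_n(p)^{-1}\phi_n(p).$$
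Then $\nabla L_n=-2\phi_n$. Let $\Pi$ be the Euclidean projection onto $\mathcal P^0$. The projected GN iteration is
$$p(k+1)=\Pi\,T_n(p(k)),\qquad p(0)\in\mathcal P^0.\tag{6}$$

**Theorem 4.** Let Assumptions 1–3 hold, and suppose that $\mathcal P^0$ contains the disc of radius $\rho>0$ about $p^0$. There are constants $n_0,k_0,C$, depending only on $\Omega,\mathcal P,\mathcal P^0,\rho$ and the sequence $(\mu_n)$, such that for $n\ge n_0$ the following hold with probability at least $1-2e^{-n/(Cs^2)}$.

(i) $\widehat p_n^{\rm ML}$ is the only stationary point of $L_n$ in $\mathcal P^0$.

(ii) For every $p(0)\in\mathcal P^0$ and every $k\ge0$, we have $|p(k_0+k)-\widehat p_n^{\rm ML}|\le2^{-k}\rho$.

Furthermore, the following hold as $n\to\infty$ with $s$ and $p^0$ fixed.

(iii) $\sqrt n\,(\widehat p_n^{\rm ML}-p^0)\to\mathcal N\big(0,\ 2s^2\kappa(p^0)^{-1}I\big)$ in distribution. This covariance is the limiting CRLB for known power.

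(iv) With $k_n=k_0+1+\lceil\log_2\log_2n\rceil$, we have $\sup_{p(0)}|p(k_n)-\widehat p_n^{\rm ML}|=O_p(1/n)$. If $p(0)-p^0=O_p(n^{-1/2})$, then already $p(1)-\widehat p_n^{\rm ML}=O_p(1/n)$.

**Remark 2.** The theorem allows sensors on a circle when both $\sigma$ and $P_0$ are unknown. We do not compute $n_0$ explicitly, and our constants deteriorate as $\mathcal P^0$ approaches $\Gamma$.

## 5. Deriving a $\sqrt n$-consistent estimator that is linear in the readings

No initial estimate is needed for convergence, but a good one reduces the number of steps to one. Place the sensors at the Fejér points
$$p_j=\Psi(w_j),\qquad w_j=e^{2\pi ij/n},\qquad j=1,\dots,n.\tag{7}$$
Their empirical distributions converge to $\mu_\Omega$. Define
$$\widehat p_n^{\rm lin}=\gamma_0-\frac{2\gamma}{n}\sum_{j=1}^nw_jy_j.\tag{8}$$

**Theorem 5.** Under Assumptions 1–2, with the sensors (7) and $n\ge3$, the estimator (8) is Gaussian and its distribution does not depend on $P_0$. Its covariance is $2\gamma^2s^2I/n$. Its bias is $O(1/n)$, uniformly in $p^0\in\mathcal P^0$ and in $s$.

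**Remark 3.** Formula (8) reads off the first Faber coefficient of the logarithmic kernel [15]. Recovering sources from harmonic moments is a familiar idea in inverse potential problems [14]. The variance of (8) grows like $s^2$, whereas that of the known-variance first step in [1] grows like $e^{4s^2}-1$.

## 6. Algorithm for RSS-based localization

**Algorithm 1.**

*Input:* $\Omega$, $\mathcal P^0$, $\alpha$, and the readings $P_j$ at the points (7).

1. Compute $y_j=-\alpha^{-1}\ln P_j$.
2. Set $p(0)=\Pi\,\widehat p_n^{\rm lin}$.
3. Apply (6) once, using the centered quantities $\tilde u_j$.

*Output:* $p(1)$.

By Theorems 4 and 5, the output is asymptotically efficient. The cost is $O(n)$ operations and two projections, and neither $P_0$ nor $\sigma$ is used. For any other deployment satisfying Assumption 3, one can start anywhere in $\mathcal P^0$ and take $O(\log\log n)$ steps. The map $\Psi$ is computed once, when the network is designed. For polygons it is a Schwarz–Christoffel map [16].

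## 7. Examples

The examples below are analytic. We report no simulations.

### 7.1 The disc

For the unit disc, $\mu_\Omega$ is uniform and $K(z,p)=1/(1-z\bar p)$. Formula (A4) gives $T(0)=p^0$ and, for $p\ne0$,
$$T(p)=p+\frac{1-|p|^2}{\bar p}\log\frac{1-|p|^2}{1-p^0\bar p}.$$
For $p^0=0.8$, the iterates starting at $-0.9$ are approximately $-0.435,\ 0.513,\ 0.833,\ 0.801$.

As $|p|\to1$ we have $T(p)-p\to0$. Hence the factor in (4) cannot be bounded away from 1 on all of $\Omega$. For $p=1/2$ and $p^0\to1$ we have $T(p)\to\frac12+\frac32\ln\frac32>1$. So a step can leave $\Omega$, which is why (6) includes a projection.

### 7.2 The ellipse

Here $\Psi(e^{i\theta})=a\cos\theta+ib\sin\theta$, so the points (7) are equally spaced in eccentric angle. The worst-case value of $\mathcal B$ is $4ab$. For the uniform law on the smallest enclosing circle it is $4a^2$.

The objective need not be convex. Take $a=1$, $p^0=-1/2$ and real $p\in(-1/2,0)$. As $b\to0$, Proposition 2 and dominated convergence give
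$$h(p)\to\pi(\arcsin p-\arcsin p^0).$$
This limit is strictly concave in $p$, so $h$ is not convex for thin ellipses.

### 7.3 A perimeter law with a spurious minimum

Surrounding the source is not enough. Choose $x_1,x_2\in\Gamma$ whose chord meets $\Omega$. Choose $p^0$ off the chord, but so close to it that its mirror image $p^*$ also lies in $\Omega$.

For $\mu_0=\frac12(\delta_{x_1}+\delta_{x_2})$, the objective vanishes at $p^*$ and has the positive definite Hessian $2M(p^*)$ there. By the implicit function theorem, a strict local minimum persists near $p^*$ for $(1-\epsilon)\mu_0+\epsilon\mu_\Omega$ with small $\epsilon>0$. This law is not carried by a line. It is not carried by a circle either, unless $\Omega$ is a disc.

## 8. Conclusion

Around a convex planar region, the equilibrium deployment removes the need for an initial estimate and for knowledge of the transmit power. It does so at a bounded cost in worst-case accuracy, and no other boundary distribution makes the power costless throughout the region. The results assume a known path-loss exponent and independent shadowing. In three dimensions the isotropy on which our proof rests is impossible, and we do not know which deployments give global convergence there.

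## Appendix A: Proofs of results

Throughout, $q=p^0$. For a finite measure $\mu$ supported outside $\Omega$, define the holomorphic function
$$\mathcal C(p)=\int\frac{d\mu(x)}{x-p},\qquad p\in\Omega .$$
As a complex number, $u=1/\overline{(p-x)}$. The traceless part of $uu^T$ is encoded by $u^2=u_1^2-u_2^2+2iu_1u_2$, where $u_1,u_2$ are the coordinates of $u$. For a sensor law it follows that, at each point,
$$g=0\iff\mathcal C=0,\qquad M\in\mathbb RI\iff\mathcal C'=0,\qquad S\in\mathbb RI\iff\mathcal C'=\mathcal C^2.\tag{A1}$$
In particular, $\mathcal C$ is constant for a law that is isotropic on $\Omega$. Taking difference quotients, or the derivative when $z=p$, gives
$$\int\frac{d\mu(x)}{(x-z)(x-p)}=0\qquad\text{for all }z,p\in\Omega.\tag{A2}$$

### A.1 Proof of Theorem 1

We first show that a real signed measure on $\Gamma$ is determined by its total mass and by $\mathcal C$. Let $\nu$ be the difference of two measures for which these agree, and fix $p_*\in\Omega$. Differentiating at $p_*$ gives $\int(x-p_*)^{-k}d\nu=0$ for all $k\ge0$. The map $x\mapsto1/(x-p_*)$ sends $\Gamma$ homeomorphically onto a Jordan curve. Lemma B2 therefore gives $\nu=0$.

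By the identity theorem, each equation in (A1) holds on $O$ if and only if it holds on $\Omega$. For $p\in\Omega$, the function
$$F(w)=\frac1{\Psi(w)-p}=\frac1{\gamma w}+O(w^{-2})$$
satisfies the hypotheses of Lemma B1. Hence the signed measure with density $1+\operatorname{Re}(\lambda e^{i\theta})$ has mass 1 and $\mathcal C\equiv\lambda/(2\gamma)$.

Every constant arises from exactly one $\lambda\in\mathbb C$, and the density is nonnegative exactly when $|\lambda|\le1$. Together with uniqueness, this proves (ii). The case $\lambda=0$ proves (i).

For (iii), suppose that $\mathcal C'=\mathcal C^2$. Either $\mathcal C\equiv0$, or $(1/\mathcal C)'=-1$ on some disc. In the second case $(x_0-p)\mathcal C(p)=1$ on $\Omega$ for some $x_0$, and necessarily $x_0\notin\Omega$. Conversely, all these functions solve the equation.

If $x_0\in\Gamma$, the function $1/(x_0-p)$ is the transform of $\delta_{x_0}$. Otherwise $x_0=\Psi(1/\lambda)$ with $0<|\lambda|<1$. We have
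$$\frac{1-|\lambda|^2}{|1-\lambda e^{i\theta}|^2}=\sum_{k\ge0}\lambda^ke^{ik\theta}+\sum_{k\ge1}\bar\lambda^ke^{-ik\theta}.$$
By Lemma B1, the law with this density has transform $F(1/\lambda)=1/(x_0-p)$. Uniqueness completes the proof. ∎

### A.2 Proof of Theorem 2

*The ellipse.* Here $\Psi(w)=\frac{a+b}2w+\frac{a-b}{2w}$, so $x(\theta)=a\cos\theta+ib\sin\theta$. The boundary winds once around $p=\xi+i\upsilon$. Therefore
$$1=\int_0^{2\pi}\frac{\operatorname{Im}\big(\overline{(x-p)}\,x'(\theta)\big)}{|x-p|^2}\frac{d\theta}{2\pi}=ab\int\frac{1-\xi\operatorname{Re}x/a^2-\upsilon\operatorname{Im}x/b^2}{|x-p|^2}\,d\mu_\Omega .$$
The equation $g(p)=0$ says that $\int x|x-p|^{-2}d\mu_\Omega=\kappa(p)p$. Thus
$$1=ab\,\kappa(p)\big(1-\xi^2/a^2-\upsilon^2/b^2\big).$$
Isotropy gives $\mathcal B=4/\kappa$, which proves (i).

*Monotonicity.* Let $\Omega\subset E'$ with $E'$ an ellipse, and let $p\in\Omega$. The function $v(x)=|x-p|^{-2}$ is subharmonic outside $\Omega$, including at infinity. Let $H$ be the bounded harmonic function in the exterior of $\Omega$ with boundary values $v$. Then $H\ge v$ outside $\Omega$. The mean value property, applied through each exterior map, gives
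$$\int v\,d\mu_\Omega=H(\infty)=\int H\,d\mu_{E'}\ge\int v\,d\mu_{E'}.$$
Hence $\mathcal B_{\mu_\Omega}(p)\le\mathcal B_{\mu_{E'}}(p)$.

*A lower bound.* Let $E\subset\Omega$ be an ellipse with semi-axes $a>b$, in standard position, and put $\ell=\sqrt{a^2-b^2}$. Let $\pi_0$ be the semicircle law on $[-\ell,\ell]\subset E$. For $x=\frac\ell2(w+1/w)$ with $|w|>1$, its Stieltjes transform is
$$\int\frac{d\pi_0(t)}{x-t}=\frac2{\ell w}.$$
Taking imaginary parts, and using continuity when $x$ is real, gives
$$\int\frac{d\pi_0(t)}{|x-t|^2}=\frac4{\ell^2(|w|^2-1)}.$$
For $x\notin E$ we have $|w|\ge(a+b)/\ell$, so this integral is at most $2/(b(a+b))$. If $a=b$, the same bound holds with $\pi_0=\delta_0$.

Integrate the bound against $\nu$. Some $t\in E$ then satisfies $\kappa(t)\le2/(b(a+b))$ for the law $\nu$. Since $\operatorname{tr}M^{-1}\ge4/\operatorname{tr}M$, we obtain
$$\sup_\Omega\mathcal B_\nu\ge2b(a+b).\tag{A3}$$

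By Lemma B3 we can choose $E$ with $E\subset\Omega\subset2E$. Monotonicity and (i) give
$$\sup_\Omega\mathcal B_{\mu_\Omega}\le16ab\le\frac{16}\pi\operatorname{area}(\Omega).$$
Comparison with (A3) gives the factor 8. If $\Omega=E$, the ratio of the two suprema is at most $2a/(a+b)$. This is at most 2, and it equals 1 for a disc. ∎

### A.3 Proof of Proposition 1

Let $U(p)=\int\ln|x-p|\,d\mu(x)$. Off the support,
$$\nabla U=g,\qquad\nabla^2U=\kappa I-2M.$$
In $\mathbb R^3$ this gives $\Delta U=\kappa>0$. So $g$ cannot vanish on an open set.

Suppose that $M=\kappa I/3$ on a ball. Then $\nabla^2U=\kappa I/3$. For each $j$, choose $l\ne j$. We get
$$\partial_j\kappa=3\,\partial_j\partial_l\partial_lU=3\,\partial_l(\partial_j\partial_lU)=0.$$
So $\kappa$ is constant on the ball. This contradicts $\Delta\kappa=2\int|x-p|^{-4}d\mu>0$. ∎

### A.4 Proof of Lemma 1

Put $e=(z-p)/\overline{(z-p)}$, so that $e\,\overline{(z-p)}=z-p$. Then
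$$(x-p)-e\,\overline{(x-p)}=(x-z)-e\,\overline{(x-z)}.$$
Dividing by $|x-p|^2(x-z)$ gives
$$\frac1{(x-z)\overline{(x-p)}}-\frac e{(x-z)(x-p)}=\frac1{|x-p|^2}\Big(1-e\,\frac{\overline{x-z}}{x-z}\Big).$$
Integrate against $\mu$. The second term on the left contributes zero by (A2), and (2) follows.

Let $\chi=(1+t)^{-2}$. On the support of $\mu$, both $|x-p|$ and $|x-z|$ are at least $\delta$. The triangle inequality therefore gives
$$|x-p|^{-2}\ge\chi|x-z|^{-2},\qquad|x-z|^{-2}\ge\chi|x-p|^{-2}.$$
By (A2) with both points equal to $z$,
$$\int\frac{\overline{x-z}}{x-z}\,\frac{d\mu}{|x-z|^2}=\int\frac{d\mu}{(x-z)^2}=0.$$
We may thus replace the weight $|x-p|^{-2}$ in (2) by the nonnegative weight $|x-p|^{-2}-\chi|x-z|^{-2}$. This yields
$$|K(z,p)-\kappa(p)|\le\kappa(p)-\chi\kappa(z)\le(1-\chi^2)\kappa(p).$$
Finally, the definition of $K$ gives
$$K(z,p)-\kappa(p)=\int\frac{z-p}{x-z}\,\frac{d\mu}{|x-p|^2},$$
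whose modulus is at most $t\kappa(p)$. These two bounds are (3). ∎

### A.5 Proof of Theorem 3

Let $z_\tau=p+\tau(q-p)$ for $0\le\tau\le1$. By convexity, $z_\tau$ lies in $\Omega$ at distance at least $\delta$ from $\Gamma$. For $x\notin\Omega$,
$$\ln\frac{|x-q|}{|x-p|}=\frac12\int_0^1\Big(\frac{q-p}{z_\tau-x}+\frac{\overline{q-p}}{\overline{z_\tau-x}}\Big)d\tau .$$
Multiply by $u=1/\overline{(p-x)}$ and integrate against $\mu$. The second term vanishes by the complex conjugate of (A2). Since $M=\kappa I/2$, we obtain
$$T(p)=p+\frac{q-p}{\kappa(p)}\int_0^1K(z_\tau,p)\,d\tau.\tag{A4}$$
Equivalently,
$$T(p)-q=(q-p)\int_0^1\Big(\frac{K(z_\tau,p)}{\kappa(p)}-1\Big)d\tau .$$
Apply (3) with $t=\tau r/\delta$ and integrate over $\tau$. This proves (4).

Next, $\nabla h(p)=\kappa(p)(p-T(p))$. Hence
$$\langle\nabla h(p),p-q\rangle=\kappa(p)\big(r^2-\langle T(p)-q,\,p-q\rangle\big),$$
and (5) follows from (4) and the Cauchy–Schwarz inequality. ∎

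### A.6 Proof of Proposition 2

With $z_\tau$ as above, let
$$J(x)=\int_0^1\frac{q-p}{z_\tau-x}\,d\tau .$$
Then $\operatorname{Re}J=\ln(|x-q|/|x-p|)$ and $|\operatorname{Im}J|=\vartheta(x;p,q)$. If $\mu$ is isotropic, (A2) and Fubini's theorem give $\int J^2d\mu=0$. The real part of this equation is the claimed identity.

Conversely, take $p=q+\epsilon v$ and let $\epsilon\to0$. The terms of order $\epsilon^2$ in the identity give
$$v^TM(q)v=v^T\big(\kappa(q)I-M(q)\big)v$$
for all $v$. Hence $M(q)=\kappa(q)I/2$. ∎

### A.7 Proof of Theorem 4

Let $\delta=\operatorname{dist}(\mathcal P^0,\Gamma)$, $D=\operatorname{diam}\mathcal P^0$ and $\eta_0=\eta(D/\delta)<1$. Choose $\Lambda>0$ with $\kappa\ge4\Lambda$ on $\mathcal P^0$. Write $\phi_n=\phi_n^0+W_n$, where
$$\phi_n^0(p)=\frac1n\sum_i\tilde u_i(p)\big(f_i(q)-f_i(p)\big),\qquad W_n(p)=\frac1n\sum_i\tilde u_i(p)\,\omega_i .$$
The offset $c$ does not appear, because either $c=0$ or $\sum_i\tilde u_i\equiv0$.

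*Step 1: the deterministic part.* By Lemma B4, uniformly in $p,q\in\mathcal P^0$,
$$A_n(p)\to\tfrac12\kappa(p)I,\qquad\phi_n^0(p)\to\phi(p):=\tfrac12\kappa(p)\big(T(p)-p\big).$$
When $P_0$ is unknown, this uses $\frac1n\sum_iu_i\to g=0$. In particular, $A_n\succeq\Lambda I$ on $\mathcal P^0$ for large $n$.

*Step 2: the noise.* Let $\epsilon_n=\sup_{\mathcal P^0}(|W_n|+\|\nabla W_n\|)$. The function $\overline{W_n}$ is holomorphic in $\Omega$. Let $\Sigma$ be the boundary of the $\delta/2$-neighborhood of $\mathcal P^0$. By Cauchy's formula, $\epsilon_n$ is at most a constant times the arc-length average of $|W_n|$ over $\Sigma$.

At each point of $\Sigma$, $W_n$ is a centered Gaussian vector with $\mathbb E|W_n|^2\le v:=4s^2/(\delta^2n)$. Hence $\mathbb E\exp(|W_n|^2/4v)\le\sqrt2$. Jensen's and Markov's inequalities give
$$\mathbb P(\epsilon_n>t)\le2e^{-nt^2/(C_1s^2)},\tag{A5}$$
where $C_1$ depends only on $\mathcal P^0$ and $\delta$.

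*Step 3: a local estimate.* Differentiation gives $\nabla\phi_n=-A_n+R_n$, where
$$R_n(p)=\frac1n\sum_i\nabla\tilde u_i(p)\big(f_i(q)-f_i(p)\big)+\nabla W_n(p).$$
On $\mathcal P^0$ we have $|\tilde u_i|\le2/\delta$ and $\|\nabla\tilde u_i\|\le2/\delta^2$, and each $f_i$ is $1/\delta$-Lipschitz. With $B=8/\delta^3$, the matrix $A_n$ is therefore $B$-Lipschitz, and $\|R_n(p)\|\le B|p-q|+\epsilon_n$. Integrating along the segment between $p,p'\in\mathcal P^0$ gives
$$|\phi_n(p)-\phi_n(p')+A_n(p)(p-p')|\le\big(B|p-p'|+B|p'-q|+\epsilon_n\big)|p-p'|.\tag{A6}$$
If $\phi_n(p')=0$, it follows that
$$|T_n(p)-p'|\le\Lambda^{-1}\big(B|p-p'|+B|p'-q|+\epsilon_n\big)|p-p'|.\tag{A7}$$

*Step 4: parts (i) and (ii).* Put $r_0=\min\{\rho/2,\ \Lambda/(16B)\}$. By Step 1, there are $n_0$ and $\epsilon_*\in(0,\Lambda/8]$ such that $n\ge n_0$ and $\epsilon_n\le\epsilon_*$ imply
$$\sup_{\mathcal P^0}|T_n-T|\le\tfrac12(1-\eta_0)r_0,\qquad\sup_{\mathcal P^0}|\phi_n-\phi|\le\Lambda(1-\eta_0)r_0 .$$
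By (A5), the event $\{\epsilon_n\le\epsilon_*\}$ has the stated probability with $C=C_1/\epsilon_*^2$. We work on this event.

If $p\in\mathcal P^0$ and $r=|p-q|\ge r_0$, then (5) and $\nabla h=-2\phi$ give
$$\langle\phi_n(p),q-p\rangle\ge2\Lambda(1-\eta_0)r^2-\Lambda(1-\eta_0)r_0r>0.$$
So $p$ is not stationary. Every stationary point therefore lies within $r_0$ of $q$. It is then an interior point of $\mathcal P^0$, and hence a zero of $\phi_n$. This applies to any minimizer $\widehat p$ of $L_n$.

For $|p-q|\le r_0$, inequality (A7) gives
$$|T_n(p)-\widehat p|\le\Lambda^{-1}(3Br_0+\epsilon_n)|p-\widehat p|\le\tfrac12|p-\widehat p|.\tag{A8}$$
Any zero of $\phi_n$ is a fixed point of $T_n$. So (A8) shows that $\widehat p$ is the only stationary point, which proves (i).

The projection does not increase distances to points of $\mathcal P^0$. By (4),
$$|p(k+1)-q|\le\eta_0|p(k)-q|+\tfrac12(1-\eta_0)r_0 .$$
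Thus $|p(k)-q|\le\eta_0^kD+r_0/2$. Choose $k_0$ with $\eta_0^{k_0}D\le r_0/2$. Then (A8) applies at every step from $k_0$ on. Since $|p(k_0)-\widehat p|\le2r_0\le\rho$, part (ii) follows.

*Step 5: part (iii).* The event of Step 4 has probability tending to one, and $\epsilon_n=O_p(n^{-1/2})$ by (A5). Apply (A6) with $p=\widehat p$ and $p'=q$, noting that $\phi_n(q)=W_n(q)$:
$$|A_n(\widehat p)(\widehat p-q)-W_n(q)|\le\big(B|\widehat p-q|+\epsilon_n\big)|\widehat p-q|.$$
The bracket is at most $\Lambda/2$, so $|\widehat p-q|\le2\epsilon_n/\Lambda$. Substituting this back gives
$$\widehat p-q=A_n(\widehat p)^{-1}W_n(q)+O_p(1/n).$$
Now $\sqrt n\,W_n(q)\sim\mathcal N(0,s^2A_n(q))$, and both $A_n(q)$ and $A_n(\widehat p)$ tend to $\kappa(q)I/2$ in probability. This proves (iii).

*Step 6: part (iv).* Put
$$x_k=\frac{2B}\Lambda|p(k)-\widehat p|,\qquad\beta_n=\frac2\Lambda\big(B|\widehat p-q|+\epsilon_n\big)=O_p(n^{-1/2}).$$
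On the event of Step 4, $\beta_n\le1$. By (A7), for every $k\ge0$,
$$x_{k+1}\le\tfrac12x_k^2+\tfrac12\beta_nx_k\le\max\{x_k^2,\ \beta_nx_k\}.\tag{A9}$$
Since $x_{k_0}\le1/4$, induction gives $x_{k_0+j}\le\max\{2^{-2^j},\beta_n\}$. For $j=\lceil\log_2\log_2n\rceil$ this is $O_p(n^{-1/2})$, uniformly in $p(0)$. One further application of (A9) gives $O_p(1/n)$. The last assertion of (iv) is (A9) with $k=0$. ∎

### A.8 Proof of Theorem 5

For $n\ge3$ we have $\sum_jw_j=\sum_jw_j^2=0$. The first identity removes $c$. The second shows that $\frac{2\gamma}n\sum_jw_j\omega_j$ has covariance $2\gamma^2s^2I/n$.

The function $(\Psi(w)-q)/(\gamma w)$ has no zeros in the simply connected set $\{|w|\ge1\}\cup\{\infty\}$. It therefore has a logarithm
$$F(w)=\frac{\gamma_0-q}{\gamma w}+O(w^{-2}).$$
Let
$$G(\theta)=e^{i\theta}\ln\frac{|\Psi(e^{i\theta})-q|}\gamma=\tfrac12e^{i\theta}\big(F+\overline F\big)(e^{i\theta}).$$
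Lemma B1 gives
$$\int_0^{2\pi}G(\theta)\,\frac{d\theta}{2\pi}=\frac{\gamma_0-q}{2\gamma}.$$
The bias of (8) is thus $-2\gamma$ times the error of the $n$-point Riemann sum for this integral. That error is at most $V/n$ in modulus, where $V$ is the total variation of $G$. With $\delta=\operatorname{dist}(\mathcal P^0,\Gamma)$,
$$V\le2\pi\max_{x\in\Gamma}\Big|\ln\frac{|x-q|}\gamma\Big|+\frac{\operatorname{length}(\Gamma)}\delta .$$
This is bounded uniformly in $q\in\mathcal P^0$. ∎

## Appendix B: Auxiliary lemmas

The continuous extension of $\Psi$ to the unit circle is Carathéodory's theorem [17].

**Lemma B1** (Cauchy's formula). Let $F$ be continuous on $\{|w|\ge1\}\cup\{\infty\}$ and holomorphic in its interior, with $F(w)=\sum_{k\ge0}a_kw^{-k}$. Then $\int_0^{2\pi}F(e^{i\theta})e^{ik\theta}\,d\theta/2\pi$ equals $a_k$ for $k\ge0$, and equals $0$ for $k<0$.

**Lemma B2** (Walsh–Lebesgue theorem [18, Chapter II]). Every continuous real function on a Jordan curve in $\mathbb C$ is a uniform limit of real parts of complex polynomials.

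**Lemma B3** (John [19]). Every nonempty bounded open convex planar set $\Omega$ satisfies $E\subset\Omega\subset2E$ for some open ellipse $E$, where the dilation is about the center of $E$.

**Lemma B4** (see also [1, Appendix B]). Let $\mu_n\to\mu$ weakly, where all are probability measures on a compact set $\mathcal P$. Let $F$ be continuous on $\mathcal P\times Q$, with $Q$ a compact metric space. Then $\int F(x,z)\,d\mu_n(x)\to\int F(x,z)\,d\mu(x)$ uniformly in $z\in Q$.

*Proof.* The functions $F(\cdot,z)$ form a compact subset of $C(\mathcal P)$. Apply weak convergence to a finite $\epsilon$-net of this set. ∎

## References

[1] S. Hu, G. Zeng, W. Xue, H. Fang, J. Wu and B. Mu, "RSS-based localization: Ensuring consistency and asymptotic efficiency," arXiv:2505.13070, 2025.

[2] G. Zeng, B. Mu, J. Chen, Z. Shi and J. Wu, "Global and asymptotically efficient localization from range measurements," *IEEE Trans. Signal Process.*, vol. 70, 2022.

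[3] R. M. Vaghefi, M. R. Gholami, R. M. Buehrer and E. G. Ström, "Cooperative received signal strength-based sensor localization with unknown transmit powers," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[4] M. Larsson, V. Larsson, K. Åström and M. Oskarsson, "Single-source localization as an eigenvalue problem," arXiv:2502.18135, 2025.

[5] B. Fidan, S. Dasgupta and B. D. O. Anderson, "Guaranteeing practical convergence in algorithms for sensor and source localization," *IEEE Trans. Signal Process.*, vol. 56, pp. 4458–4469, 2008.

[6] H. E. Baidoo-Williams, S. Dasgupta, R. Mudumbai and E. Bai, "On the gradient descent localization of radioactive sources," *IEEE Signal Process. Lett.*, vol. 20, pp. 1046–1049, 2013.

[7] H. E. Baidoo-Williams, "Maximum likelihood localization of radiation sources with unknown source intensity," arXiv:1608.00427, 2016.

[8] C. Criscitiello, A. D. McRae, Q. Rebjock and N. Boumal, "Sensor network localization has a benign landscape after low-dimensional relaxation," arXiv:2507.15662, 2025.

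[9] A. N. Bishop and P. Jensfelt, "An optimality analysis of sensor-target geometries for signal strength based localization," *Proc. ISSNIP*, 2009.

[10] S. Zhao, B. M. Chen and T. H. Lee, "Optimal sensor placement for target localization and tracking in 2D and 3D," arXiv:1210.7397, 2012.

[11] N. Sahu et al., "Optimal sensor placement for source localization: A unified ADMM approach," arXiv:2109.03639, 2021.

[12] A. Aubry, P. Babu, A. De Maio, G. Fatima and N. Sahu, "A robust framework to design optimal sensor locations for TOA or RSS source localization techniques," *IEEE Trans. Signal Process.*, vol. 71, 2023.

[13] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[14] A. El Badia and T. Ha-Duong, "An inverse source problem in potential analysis," *Inverse Problems*, vol. 16, 2000.

[15] P. K. Suetin, *Series of Faber Polynomials*, Gordon and Breach, 1998.

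[16] T. A. Driscoll and L. N. Trefethen, *Schwarz–Christoffel Mapping*, Cambridge University Press, 2002.

[17] Ch. Pommerenke, *Boundary Behaviour of Conformal Maps*, Springer, 1992.

[18] T. W. Gamelin, *Uniform Algebras*, Prentice-Hall, 1969.

[19] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, Interscience, 1948.
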